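# Universality of Causal Bounds and the Limits of Neural Counterfactual Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal diagram and a collection of distributions confine a counterfactual quantity to its identified set. Neural causal models (NCMs) decide identifiability and compute bounds by optimizing over this set, so their guarantees depend on its shape and on how it varies with the data. In this paper, we determine which shapes and variations are possible. First, we prove a universality theorem. With one binary treatment, two outcomes and strictly positive observational data, every compact semialgebraic family of subsets of the line occurs, up to affine rescaling, as the family of identified sets of an ordinary causal effect. No diagram with finite domains produces anything else. Second, we show that a pattern of confounding permits this behavior exactly when two of its maximal confounded cliques overlap. Third, we derive the consequences for inference. Identified sets can be disconnected on open sets of data, sharp bounds can jump, neural identifiability is $\forall\mathbb R$-complete on three variables, and neural identifiable effects need not have a uniformly consistent estimator. Nevertheless, a relaxed NCM procedure gives confidence sets that converge at the best possible rate at every positive distribution, in every diagram.

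## 1 Introduction

Would a patient have recovered under a different treatment? Data and qualitative causal knowledge usually leave a range of answers to such a question. For finite domains, the extremes of this range solve a polynomial program (Zhang et al., 2022; Duarte et al., 2024). Xia et al. (2023) showed that the search can be carried out over NCMs. Their algorithm, NeuralID, minimizes and maximizes the query among NCMs that fit the data, and reports an answer if the two values agree.

NeuralID is sound and complete given exact distributions and exact optimization. Its authors leave open error bounds for the practical procedure, and its use for bounding non-identifiable queries (their App. E, Q6 and Q9). Both problems rest on more basic questions. Is the set of possible answers an interval? Does it change little when the data change little? Can its endpoints be written down, or computed?

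The answers are favorable when the program is linear (Balke & Pearl, 1997). Bellot (2026) recently characterized linearity when each confounded component has at most two hidden causes. Beyond the linear case, neural methods have consistency guarantees (Tan et al., 2024) and error expansions under regularity assumptions (Zhu et al., 2026). To our knowledge, it has not been determined how irregular the problem itself can be. We settle this question for finite domains. Our contributions are:

1. We characterize the families of identified sets exactly, up to rescaling. All of them occur in one three-variable diagram with a binary treatment and positive data (Thm. 1).
2. We prove a dichotomy over patterns of confounding. A pattern either always gives intervals that vary in a Lipschitz manner, or it permits universality (Thm. 2).
3. We show that disconnectedness and discontinuity survive perturbation of the data (Corol. 1), and we determine the complexity of neural identification in this diagram (Corol. 2).
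4. We rule out uniform error bounds (Corol. 3), and show that relaxing NeuralID attains the optimal rate at each positive distribution (Thm. 3).

Proofs are in Appendix A, and earlier work is discussed further in Appendix B.

**Preliminaries.** Endogenous variables $\mathbf V$ have finite domains, and diagrams are acyclic. A *$\mathcal G$-model* is a structural causal model with one independent exogenous variable for each maximal clique of bidirected edges of $\mathcal G$. Each $V\in\mathbf V$ is a function of its parents and of the exogenous variables of the cliques containing it. Private noise can be absorbed into these variables, so mechanisms may be randomized. We write $Y_x$ for the value of $Y$ under $do(X=x)$.

A *query* $Q$ is a linear combination of counterfactual probabilities. The available data are a list $\mathbb Z$ of $\ell$ observational or interventional distributions, each over all non-intervened variables. We regard their values $\mathbb Z(\mathcal M)$ as one Euclidean vector. A vector $P$ is *compatible* with $\mathcal G$ if $P=\mathbb Z(\mathcal M)$ for some $\mathcal G$-model, and *positive* if all its entries are positive.

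**Definition 1 (Identified Set).** The identified set of $Q$ at $P$ is
$$I(P)=\{Q(\mathcal M):\mathcal M\text{ is a }\mathcal G\text{-model with }\mathbb Z(\mathcal M)=P\}.$$
Its minimum and maximum are the *sharp bounds*. The query is *neural identifiable* at $P$ if $I(P)$ is a single point. ∎

Every $\mathcal G$-model agrees on all counterfactual distributions with some $\mathcal G$-NCM, that is, a $\mathcal G$-model with uniform noise and neural network mechanisms (Xia et al., 2023, Thm. 2). Hence Def. 1 agrees with their Def. 4, and NeuralID computes $\min I(P)$ and $\max I(P)$.

A set is *semialgebraic* if it is a finite Boolean combination of solution sets of polynomial inequalities.

**Fact 1 (Rosset et al., 2018; Zhang et al., 2022).** The set of pairs $(\mathbb Z(\mathcal M),Q(\mathcal M))$, over all $\mathcal G$-models, is compact and semialgebraic. If these pairs lie in $\mathbb R^J$, each is attained with at most $J+1$ values per exogenous variable. ∎

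Indeed, Carathéodory's theorem can be applied to one exogenous variable at a time. The set is then a finite union of polynomial images of products of simplices.

## 2 Universality of Identified Sets

Consider a binary treatment $X$ and two outcomes $Y$ and $Z$, each confounded with the treatment by its own hidden cause:
$$\mathcal G_0:\qquad Y\leftarrow X\rightarrow Z,\qquad Y\leftrightarrow X\leftrightarrow Z .$$
In a $\mathcal G_0$-model, $(Y_0,Y_1)$ is a function of $U_1$, $(Z_0,Z_1)$ is a function of an independent $U_2$, and $X$ depends on both. Consequently,
$$P(x,y,z)=P(X=x,Y_x=y,Z_x=z)\le P(Y_x=y)\,P(Z_x=z).\tag{1}$$

This inequality can make a model rigid without any probability being zero. For example, suppose $P(0,1,1)=P(0,2,2)=\frac14$. Then Eq. 1 and Cauchy–Schwarz force $Y_0$ and $Z_0$ to be uniform on $\{1,2\}$, and force $X=0$ whenever $Y_0=Z_0$. Our main result shows that such constraints can encode arbitrary polynomial systems.

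**Theorem 1 (Universality).** Let $K\subseteq[0,1]^d\times[0,1]$ be nonempty, compact and semialgebraic, and write $K_t=\{\kappa:(t,\kappa)\in K\}$.

**(a)** There are finite domains for $\mathcal G_0$ with $X$ binary, a value $y$, a positive integer $N$, and an affine map $t\mapsto P_t$ from $[0,1]^d$ to positive observational distributions, such that the query $Q=P(Y_1=y)$ satisfies
$$I(P_t)=\left\{\frac{20+\kappa}{320N}:\ \kappa\in K_t\right\}\qquad\text{for every }t\in[0,1]^d.$$

**(b)** The same holds, with a different increasing affine rescaling, when the data consist of all observational and interventional distributions and the query has the form $P(Z_0\in A,\,Z_1\in B)$.

If $K$ is given by a rational presentation (Def. 2, App. A.1), the construction has rational coefficients and takes polynomial time. ∎

Conversely, by Fact 1, the set $\{(t,q):q\in I(P_t)\}$ is compact and semialgebraic for every diagram, query and affine family of data. Thm. 1 is therefore an exact characterization. In words, anything that partial identification can do in any diagram already happens for the effect of a binary treatment in $\mathcal G_0$.

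For instance, taking $K=\{(t,\kappa):0\le\kappa\le f(t)\}$ shows that the rescaled upper bound can be any upper semicontinuous semialgebraic function $f:[0,1]^d\to[0,1]$. The construction also fixes $P(Y_0=y)$, so the average treatment effect $P(Y_1=y)-P(Y_0=y)$ is universal as well.

The next result locates the source of this behavior.

**Theorem 2 (Confounding Dichotomy).** Let $\mathcal H$ be a graph of bidirected edges.

**(a)** Suppose every connected component of $\mathcal H$ is a clique. Fix any diagram with bidirected part $\mathcal H$, any domains, any $\mathbb Z$ and any $Q$. Then $I(P)$ is an interval for every positive compatible $P$. For each $\eta>0$, the map $P\mapsto I(P)$ is Lipschitz in Hausdorff distance on the compatible $P$ with all entries at least $\eta$.

**(b)** Otherwise, adding two directed edges to $\mathcal H$ gives a diagram for which Thm. 1(a) holds. ∎

Every diagram on at most two variables falls under (a), so the number of variables in Thm. 1 is optimal.

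## 3 Consequences for Neural Identification

Throughout this section, the diagram is $\mathcal G_0$, the treatment is binary, the data are observational, and $Q=P(Y_1=y)$.

The distributions in Thm. 1 make some instances of Eq. 1 tight. One might hope that the resulting irregularities disappear in the interior of the model. They do not.

**Corollary 1 (Robust Irregularity).** For every $r$, there are domains and a nonempty open subset of the probability simplex on which $I(P)$ has at least $r$ connected components. There are also domains and a line segment in the interior of the compatible distributions along which both sharp bounds are discontinuous. ∎

Thus the data can refute a value that lies between the sharp bounds. Moreover, no continuous path of models that fit the data can lead from one component of $I(P)$ to another.

Recall that $\exists\mathbb R\supseteq\mathrm{NP}$ is the class of problems reducible in polynomial time to the real solvability of polynomial systems. The class $\forall\mathbb R$ consists of their complements.

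**Corollary 2 (Complexity of Neural ID).** Given a positive compatible table $P(X,Y,Z)$ with rational entries, deciding whether $Q$ is neural identifiable is $\forall\mathbb R$-complete. Moreover, every real algebraic number is, up to an invertible rational affine map, the identified value of $Q$ at such a table. ∎

The hardness holds although the diagram is fixed and the whole table is written out in the input. The second statement rules out general formulas for sharp bounds built from the data and rational constants by arithmetic, radicals, minima and maxima.

## 4 Consequences for Neural Estimation

Suppose now that we observe $n$ independent samples from each distribution in $\mathbb Z$, with empirical vector $\widehat P$. A natural goal is an error bound that depends on $n$, the domains and the smallest probability, and that holds whenever the query is neural identifiable. No method can meet this goal.

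**Corollary 3 (No Uniform Guarantee).** There are fixed domains for $\mathcal G_0$, constants $\eta,c>0$, and a set $\mathcal P$ of distributions with entries at least $\eta$, such that $Q=P(Y_1=y)$ is neural identifiable at each $P\in\mathcal P$, with value $Q(P)$, and yet
$$\sup_{P\in\mathcal P}\ \Pr\nolimits_P\big(|\widehat Q_n-Q(P)|\ge c\big)\ge\tfrac12$$
for every $n$ and every estimator $\widehat Q_n$. ∎

One can still ask for coverage under every model, together with the best accuracy attainable at the true distribution. For this, it suffices to relax the constraint in NeuralID. Fix $\alpha\in(0,\frac12)$ and put
$$C_n=\big\{Q(\widehat M):\widehat M\text{ is a }\mathcal G\text{-NCM},\ \|\mathbb Z(\widehat M)-\widehat P\|\le\delta_n\big\},\qquad\delta_n=\sqrt{\ell/(\alpha n)}.$$
Its accuracy is governed by
$$e_P(\delta)=\max\big\{\operatorname{dist}(Q(\mathcal M),I(P)):\|\mathbb Z(\mathcal M)-P\|\le\delta\big\}.$$

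**Theorem 3 (Optimal Neural Confidence Sets).** Fix any diagram, domains, $\mathbb Z$ and $Q$. Let $P$ be compatible, with smallest entry $p_{\min}>0$.

**(a)** With probability at least $1-\alpha$, the set $C_n$ contains $I(P)$ and lies within distance $e_P(2\delta_n)$ of it.

**(b)** Let $C'_n$ be any confidence set that covers $Q(\mathcal M)$ with probability at least $1-\alpha$ under every $\mathcal G$-model. Under $P$, with probability at least $1-2\alpha$, it contains a point at distance $e_P(\alpha\sqrt{2p_{\min}/n})$ from $I(P)$.

**(c)** Either $e_P$ vanishes near $0$, or $e_P(\delta)\sim c\,\delta^\beta$ as $\delta\to0$, for some $c>0$ and rational $\beta>0$.

**(d)** For every integer $r\ge1$, there is a positive distribution for $\mathcal G_0$ at which $P(Y_1=y)$ is neural identifiable and $\beta\le1/r$. ∎

In words, the optimal rate at $P$ is $n^{-\beta/2}$, and $C_n$ attains it without knowing $\beta$. In the setting of Thm. 2(a), the rate is $n^{-1/2}$ or faster. With two overlapping confounders, it can be slower than any prescribed power of $n$. Parts (a)–(c) combine Fact 1 with standard statistical arguments, while part (d) rests on universality.

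## 5 Conclusions

We characterized the identified sets of causal and counterfactual queries over finite domains, and showed that three variables produce all of them (Thm. 1). Overlapping confounders are responsible (Thm. 2). It follows that the two idealizations behind NeuralID, exact optimization and exact distributions, reflect obstacles faced by every method (Corols. 2 and 3). Given exact optimization, its relaxed form has the optimal rate at every positive distribution (Thm. 3).

## A Proofs

We call the values of $U_1$ *rows* and the values of $U_2$ *columns*. The proof of Thm. 1 has three stages. We first encode $K$ by bilinear inequalities (Lem. 1). We then turn their small solutions into models that share one observational distribution (Lem. 2). Finally, we extract a solution from every model with that distribution (Lem. 3).

### A.1 Encoding by Block Systems

**Definition 2 (Presentation).** A presentation of a set $K$ is a finite system of equations of degree at most two, in the coordinates of $K$ and auxiliary variables, together with a bound $R$. The real solutions must project onto exactly $K$. Each point of $K$ must extend to a solution, called a *witness*, with entries in $[-R,R]$. ∎

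Every compact semialgebraic set has a presentation. By the finiteness theorem (Bochnak et al., 1998, Thm. 2.7.2), it is a finite union $\bigcup_i\bigcap_j\{g_{ij}\ge0\}$ with polynomial $g_{ij}$. It is therefore the projection of the zero set of $\prod_i\sum_j(g_{ij}-s_{ij}^2)^2$, with bounded witnesses. Naming each intermediate result in the evaluation of this polynomial reduces the degree to two.

**Definition 3 (Block System).** A block system has row variables $a_i$ and column variables $b_j$. Their indices are partitioned into blocks $A_1,\dots,A_m$ and $B_1,\dots,B_m$, respectively. Its constraints at $t\in[0,1]^d$ are
$$\frac1{|A_k|}\sum_{i\in A_k}a_i=\bar a_k,\qquad\frac1{|B_l|}\sum_{j\in B_l}b_j=\bar b_l,\qquad a_ib_j\ge c_{ij}(t)\quad\text{for all }k,l,i,j.$$
Here $\bar a_k,\bar b_l\in[-\frac14,\frac14]$ are constants. Each $c_{ij}$ is either the constant $-\frac12$, in which case $(i,j)$ is *idle*, or an affine function with $|c_{ij}|\le\frac1{16}$ on $[0,1]^d$. At least half of each $A_k\times B_l$ is idle. A solution is *small* if its entries lie in $[-\frac14,\frac14]$. ∎

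**Lemma 1.** Let $L\subseteq[0,1]^d\times[\frac1{20},\frac14]^p$ be nonempty, compact and semialgebraic. There is a block system with distinct *output* indices $j_1,\dots,j_p$ such that:

1. every real solution at $t$ has $(t,b_{j_1},\dots,b_{j_p})\in L$;
2. every point of $L$ arises in this way from a small solution.

Given a rational presentation of $L$, a rational such system can be found in polynomial time. ∎

*Proof.* We transform a presentation of $L$, preserving both the projection of its real solutions and the existence of bounded witnesses.

*Positive variables.* Replace each $t_h$ by a variable $\tau_h$ with the equation $\tau_h=t_h$. Using $2uv=(u+v)^2-u^2-v^2$ and new variables, make every other equation linear or of the form $v=u^2$. Shift all variables by a constant $C$ so that their witness values are at least $1$. A shifted squaring equation becomes one squaring equation and one linear equation after naming the square of the shifted $u$. Recover the $p$ unshifted outputs as new variables, by linear equations. Declare all variables so far to be column variables.

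*Products across the two sides.* Replace each equation $v=u^2$ by
$$u_1=u+1,\quad u_2=u+v,\quad r_0u=r_1u_1=r_2u_2=1,\quad r_0-r_1=r_2,$$
where $u_1,u_2$ are new column variables and $r_0,r_1,r_2$ are new row variables. These equations imply $u(u+1)=u+v$, and they are solvable when $v=u^2$ and $u>0$. This inversion identity is the one used by Abrahamsen et al. (2018). Replace $\tau_h=t_h+C$ by $r=1$ and $r\tau_h=t_h+C$, with a new row variable $r$.

Every equation now either is linear within one side and free of $t$, or sets a row variable times a column variable equal to an affine function of $t$. All witness values lie in a compact subinterval of $(0,\infty)$.

*Blocks.* Write each linear equation as $\sum_h\lambda_hv_h=\mu$ with at least two terms, splitting a term if necessary. Replace it by a block of new variables $v'_h$ on the same side, with prescribed sum $\mu$. For each $h$, add a new variable $w_h$ on the opposite side, with
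$$v_hw_h=1,\qquad v'_hw_h=\lambda_h.$$
These force $v'_h=\lambda_hv_h$, and the witnesses remain bounded.

Give each variable $w$ that is not yet in a block a new partner $\tilde w$, and make $\{w,\tilde w\}$ a block with sum zero. Every product equation $vw=c$ has a factor, say $w$, with a partner. Replace the equation by $vw\ge c$ and $v\tilde w\ge-c$. Two blocks are joined by at most one product equation, and every block has at least two elements. So at most half of the pairs between two blocks are constrained.

*Scaling.* Rescale every variable by a factor $\varepsilon>0$, except the outputs and their partners. Prescribed sums are multiplied by $\varepsilon$, and each $c$ is multiplied by $\varepsilon$ or $\varepsilon^2$. For small enough $\varepsilon$, all witnesses are small and the bounds in Def. 3 hold. Add two-element blocks of sum zero until both sides have equally many blocks. Declare all unconstrained pairs idle; small vectors satisfy the idle constraints automatically.

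Each step has polynomial size. For rational input, $C$ and $\varepsilon$ can be computed from $R$ and the coefficients, with polynomial bit length. ∎

For the rest of the proof of Thm. 1, fix such a system for a set $L$ whose first two outputs, indexed by $j_+$ and $j_-$, always satisfy
$$1+b_{j_\pm}=\frac{9/8}{1\pm\theta}\qquad\text{for some }\theta\in[0,\tfrac1{20}].\tag{2}$$
The values $b_{j_\pm}$ defined by Eq. 2 lie in $[\frac1{14},\frac7{38}]\subset[\frac1{20},\frac14]$.

### A.2 From Solutions to Models

**Classes.** Put $g=m+3$ and $N=(m+1)(8g+1)$. Rows and columns belong to *classes* $0,\dots,N-1$. Classes $1,\dots,m$ are *data classes*, and the $8g(m+1)$ classes above $m$ are *control classes*. Class $0$ will carry the query. A pair $(k,l)$ of a row class and a column class is:

- *special* if $0\le k\le m$ and $1\le l\le m$, or if $k=l=0$;
- *treated* if $k$ is a data class and $m<l\le m+gk$, or the same holds with $k$ and $l$ exchanged, or both are control classes and $k\equiv l\pmod 8$;
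- *untreated* otherwise.

Let $D(k)$ be the number of $l$ for which $(k,l)$ is treated. By symmetry, the same count applies to columns. We have
$$D(k)=gk\quad(k\le m),\qquad g(m+1)\le D(k)\le g(m+1)+m\quad(k>m).\tag{3}$$
On either side, each class is in at most $m+1$ special pairs, and in at least $3N/4$ untreated pairs.

Let $\sigma$ be the involution of the nonzero classes that exchanges $k$ and $m+k$ for $1\le k\le m$ and fixes the rest. Every pair $(k,\sigma(k))$ is treated. Columns have one additional *spare* class $\star$.

**Exogenous variables.** Take a small solution $(a,b)$ at $t$, with $\theta$ as in Eq. 2.

A row has a uniform class $k$ and two independent uniform *tags* $e_0,e_1\in\{1,\dots,2N\}$. In a data class, it also has a uniform *item* $i\in A_k$ and a *sign* $s\in\{-1,1\}$ with $\mathbb E[s\mid i]=a_i$. In class $0$, its item $i$ is $y_+$, $y_-$ or $y_\circ$, with probabilities $\frac{1+\theta}{16}$, $\frac{1-\theta}{16}$ and $\frac78$.

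A column has a class $l$ that is uniform over the $N+1$ possibilities, and two such tags $f_0,f_1$. In a data class, it has a uniform item $j\in B_l$ and a sign $s'$ with $\mathbb E[s'\mid j]=b_j$. In class $0$, its item $j$ is $z_\bullet$ or $z_\circ$, with probabilities $\frac18$ and $\frac78$. All tags are independent of everything else.

**Outcomes.** The potential outcomes are:

| Class | $Y_0$ | $Y_1$ | $Z_0$ | $Z_1$ |
|---|---|---|---|---|
| data | $(k,s,e_0)$ | $(k,i,e_1)$ | $(l,s',f_0)$ | $(l,j,f_1)$ |
| control | $(k,e_0)$ | $(k,e_1)$ | $(l,f_0)$ | $(l,f_1)$ |
| $0$ | $(0,e_0)$ | $i$ | $(0,f_0)$ | $j$ |
| $\star$ | – | – | $\star$ | $z_\bullet$ |

Thus $a_i$ and $b_j$ describe associations between two worlds that are never observed together. Until App. A.4, we let the two worlds use different sets of values. Positivity then refers to the triples $(x,y,z)$ in which $y$ is a value of $Y_x$ and $z$ is a value of $Z_x$.

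**Treatment.** Put $\lambda=1/(1\pm\theta)$ for rows with item $y_\pm$, and $\lambda=1$ for all other rows. Given the row and the column, let $X=1$ with the following probability $\varphi$.

1. For a treated pair, $\varphi=1-\frac12\mathbf 1[e_1=f_1]$.
2. For an untreated pair, $\varphi=\frac\lambda2\mathbf 1[e_0=f_0]$.
3. For two data classes,
$$\varphi=\mathbf 1[s=s']\,\frac{1+c_{ij}(t)+s(a_i+b_j)}{(1+sa_i)(1+sb_j)}.$$
4. For $k=0$ and a data class $l$, $\varphi=\mathbf 1[s'=1]\,\lambda\gamma_{ij}/(1+b_j)$. Here $\gamma_{ij}=\frac98$ for $(i,j)=(y_+,j_+)$ or $(y_-,j_-)$, and $\gamma_{ij}=\frac12$ otherwise.
5. For $k=l=0$, $\varphi=1$ if $(i,j)$ is $(y_\pm,z_\bullet)$ or $(y_\circ,z_\circ)$, and $\varphi=\lambda/2$ otherwise.
6. For $l=\star$, $\varphi=\frac\lambda4-\frac18$ if the row has item $y_\pm$, and $\varphi=0$ otherwise.

These numbers are probabilities. In rule 3, the numerator is at least $1-\frac12-\frac12=0$, and the denominator exceeds it by $a_ib_j-c_{ij}(t)\ge0$. In rule 4, the fraction equals $1$ when $\gamma_{ij}=\frac98$, by Eq. 2. Otherwise it is at most $\frac{20}{19}\cdot\frac12\cdot\frac43<1$. The other rules need only $\frac{20}{21}\le\lambda\le\frac{20}{19}$.

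We call the result a *reference model*. It satisfies
$$P(Y_1=y_+)=\frac{1+\theta}{16N}.\tag{4}$$

**Lemma 2.** There is an affine map $t\mapsto P_t$ from $[0,1]^d$ to positive distributions such that every reference model at $t$ has observational distribution $P_t$. ∎

*Proof.* Call a quantity *fixed* if it depends on neither $t$ nor the solution. The law of the sign within each data class is fixed, since its mean is $\bar a_k$ or $\bar b_l$. In row class $0$, the products $P(i)\lambda$ are fixed at $\frac1{16},\frac1{16},\frac78$, so $\mathbb E[\lambda\mid Y_0]=1$.

Each class pair has probability $\omega=1/(N(N+1))$. We compute its contribution to the observed cells, conditioning on the pair.

*Rules 1 and 2.* Put $F_x=P(Y_x=y\mid k)P(Z_x=z\mid l)$. A treated pair gives
$$P(1,y,z)=F_1\big(1-\tfrac12\mathbf 1[e_1=f_1]\big),\qquad P(0,y,z)=F_0/(4N).$$
An untreated pair gives
$$P(0,y,z)=F_0\big(1-\tfrac12\mathbf 1[e_0=f_0]\big),\qquad P(1,y,z)=\lambda F_1/(4N).$$
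All of these are fixed and positive, as class $0$ is in no treated pair. Under the remaining rules, the tags are independent of the treatment, items and signs, so we omit them.

*Rule 3.* Let $\bar c_{kl}(t)$ be the average of $c_{ij}(t)$ over $A_k\times B_l$. Then
$$P(X=1,i,j)=\frac{1+c_{ij}(t)}{2|A_k||B_l|},\qquad
P(X=0,s,s')=\begin{cases}\frac14(1+s\bar a_k)(1+s'\bar b_l),&s\ne s',\\[2pt]\frac14\big(\bar a_k\bar b_l-\bar c_{kl}(t)\big),&s=s'.\end{cases}\tag{5}$$
These formulas are affine in $t$ and sum to $1$ for every $t$, whether or not a solution exists. They are positive, because the idle pairs ensure $\bar c_{kl}(t)\le-\frac7{32}<-\frac1{16}\le\bar a_k\bar b_l$.

*Rule 4.* Here
$$P(X=1,i,j)=P(i)\lambda\gamma_{ij}/(2|B_l|),\tag{6}$$
which is fixed and positive. Subtracting from the fixed law of $s'$ shows that $P(X=0,s')$ is fixed. It is positive because $\varphi<1$ on rows with item $y_\circ$.

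*Rules 5 and 6.* Both rules contribute to the cells $(1,y_\pm,z_\bullet)$. Each of these two cells has unconditional probability
$$\omega\,\frac{1\pm\theta}{16}\left(\frac18+\frac\lambda4-\frac18\right)=\frac\omega{64}.\tag{7}$$
The other cells with $X=1$ in rule 5 are fixed and positive, since $P(i)\lambda$ is. Finally, the probability of $X=0$ is $\frac7{64}$ given $(0,0)$, is $\frac{63}{64}$ given $(0,\star)$, and is $1$ given $(k,\star)$ with $k\neq0$. This accounts for all cells. ∎

### A.3 From Models to Solutions

**Lemma 3.** Let $\mathcal M$ be any $\mathcal G_0$-model with observational distribution $P_t$. Then
$$a_i=\mathbb E[\text{sign of }Y_0\mid Y_1\text{ has item }i],\qquad b_j=\mathbb E[\text{sign of }Z_0\mid Z_1\text{ has item }j,\ Z_0\neq\star]$$
are well defined for all data items, and they solve the block system at $t$. Moreover, $\mathcal M$ satisfies Eq. 4, with $\theta$ given by Eq. 2. ∎

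*Proof.* The class, tag, sign and item of an outcome are read from its value, with $y_\pm,y_\circ,z_\bullet,z_\circ$ in class $0$. At first we know nothing about how these relate across the two worlds of $\mathcal M$.

**Step 1: the laws of $Y_0$ and $Z_0$.** Let $p_0,q_0$ be their laws in the reference models. Call $(y,z)$ *full* if $P_t(0,y,z)=p_0(y)q_0(z)$. By the computation in Lem. 2, the following cells are full:

- **(F1)** an untreated class pair with distinct tags;
- **(F2)** two data classes with opposite signs;
- **(F3)** row class $0$ and a data column with sign $-1$;
- **(F4)** a nonzero row class and $z=\star$.

By (F1), each $y$ forms full cells with a set of $q_0$-measure at least $\frac{3N}{4(N+1)}(1-\frac1{2N})>\frac12$. By (F1) and (F4), each $z$ forms full cells with a set of $p_0$-measure greater than $\frac12$.

It follows that any set $S$ of values $y$ has neighbors of $q_0$-measure at least $p_0(S)$. This is immediate if $p_0(S)\le\frac12$, and otherwise every $z$ is a neighbor. By the weighted form of Hall's theorem (Strassen, 1965), this condition gives a coupling $\pi$ of $p_0$ and $q_0$ supported on full cells.

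Put $\xi(y)=P^{\mathcal M}(Y_0=y)/p_0(y)$ and $\zeta(z)=P^{\mathcal M}(Z_0=z)/q_0(z)$. Then
$$1=\sum_{y,z}\pi(y,z)\,\frac{\xi(y)+\zeta(z)}2\ \ge\ \sum_{y,z}\pi(y,z)\sqrt{\xi(y)\zeta(z)}.\tag{8}$$
By Eq. 1, $\xi\zeta\ge1$ on full cells. So Eq. 8 forces $\xi=\zeta=1$ on the support of $\pi$, which involves every $y$ and every $z$. Thus $Y_0$ and $Z_0$ have laws $p_0$ and $q_0$. Eq. 1 is then tight on full cells, so $X=0$ almost surely whenever $(Y_0,Z_0)$ is full.

**Step 2: the laws of $Y_1$ and $Z_1$.** Put $\nu=N/(N+1)$ and $\rho=\omega/64$. By Step 1,
$$P^{\mathcal M}(Z_0\ne\star)=\nu,\qquad P^{\mathcal M}(X=1,Z_0=\star)=q_0(\star)-P_t(X=0,Z=\star)=\rho .$$
Let $P'$ denote probability in $\mathcal M$ conditional on $Z_0\ne\star$. This event concerns only $U_2$. Hence $U_1$ keeps its law and remains independent of $U_2$.

In this step, merge $y_+$ and $y_-$ into a single value $y_\bullet$. In the reference models, let $p_1$ be the law of the merged $Y_1$, and let $q_1$ be the law of $Z_1$ given $l\ne\star$. Both are fixed. Now put
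$$\xi(y)=\frac{P'(Y_1=y)}{p_1(y)},\qquad\zeta(z)=\frac{P'(Z_1=z)}{q_1(z)},\qquad w(y,z)=\nu\,p_1(y)q_1(z),$$
and let $r(y,z)=P^{\mathcal M}(X=1,Y_1=y,Z_1=z,Z_0=\star)$. Then $\sum r=\rho$, and
$$P_t(1,y,z)\le w(y,z)\,\xi(y)\zeta(z)+r(y,z).\tag{9}$$

Define
$$h(y,z)=\begin{cases}8N,&(y,z)=(y_\bullet,z_\bullet),\\8N/7,&(y,z)=(y_\circ,z_\circ),\\N/(1-\frac1{2N}),&\text{class pair }(k,\sigma(k))\text{ with distinct tags},\\0,&\text{otherwise.}\end{cases}$$
Summing over either coordinate shows that $\pi=hp_1q_1=hw/\nu$ is a coupling of $p_1$ and $q_1$. So Eq. 8 holds for the new $\pi,\xi,\zeta$.

Let $\Delta=\rho-r(y_\bullet,z_\bullet)\in[0,\rho]$ be the total mass of $r$ outside $(y_\bullet,z_\bullet)$. At that cell, $w=\rho$, and $P_t(1,y_\bullet,z_\bullet)=2\rho$ by Eq. 7. Hence Eq. 9 gives
$$\sqrt{\xi\zeta}\ge\sqrt{1+\Delta/\rho}\ge1+\frac{\Delta}{3\rho}.$$
At every other cell in the support of $\pi$, we have $P_t(1,y,z)=w$ and $h\le2N$. There Eq. 9 gives $\xi\zeta\ge1-r/w$, and therefore $\sqrt{\xi\zeta}\ge1-r/w$. Substituting into Eq. 8 yields
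$$1\ge1+\frac\Delta\nu\left(\frac{8N}3-2N\right).$$

Thus $\Delta=0$. Now $\xi\zeta\ge1$ on the support of $\pi$, and Eq. 8 gives $\xi=\zeta=1$. So $Y_1$ (merged) and $Z_1$ have laws $p_1$ and $q_1$ under $P'$. Also, for all unmerged cells other than $(y_\pm,z_\bullet)$,
$$P'(X=1,Y_1=y,Z_1=z)=P_t(1,y,z)/\nu.\tag{10}$$
In particular, $X=1$ holds $P'$-almost surely whenever $(Y_1,Z_1)$ has a treated class pair and distinct tags.

**Step 3: the classes agree across worlds.** Under $P'$, each of $Y_0,Y_1,Z_0,Z_1$ has a uniform class in $\{0,\dots,N-1\}$. Its tag, where present, is uniform given the class.

For a row $u$, let $k$ and $k'$ be the classes of $Y_0(u)$ and $Y_1(u)$. By Fubini's theorem, for almost every $u$,
$$D(k')-\tfrac12\ \le\ N\,P'(X=1\mid U_1=u)\ \le\ D(k)+(m+1)+\tfrac12 .$$
The lower bound follows from the last sentence of Step 2. The upper bound follows from (F1), with $m+1$ accounting for the special pairs. In both bounds, equal tags contribute at most $N\cdot\frac1{2N}$.

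Hence $D(k')\le D(k)+m+2<D(k)+g$. By Eq. 3, $\min(k',m+1)\le\min(k,m+1)$. The two sides have the same distribution, so they are equal almost surely. Therefore, for each $k\le m$, the outcome $Y_0$ has class $k$ exactly when $Y_1$ does, up to a null set. The same argument applies to $Z_0$ and $Z_1$ under $P'$.

**Step 4: reading off the solution.** By Steps 2 and 3, the numbers $a_i$ and $b_j$ are well defined. Items are uniform within their blocks by Step 2, and signs have their reference laws by Step 1. So the block averages are $\bar a_k$ and $\bar b_l$.

Condition on $Y_1$ and $Z_1$ having data items $i$ and $j$. By Step 3 and (F2), $X=1$ requires the signs of $Y_0$ and $Z_0$ to agree. These signs are independent, with means $a_i$ and $b_j$. Eqs. 5 and 10 give
$$\frac{1+c_{ij}(t)}2=P'(X=1\mid i,j)\le\frac{1+a_ib_j}2 .$$
Thus $(a,b)$ solves the block system. By Lem. 1, its outputs satisfy Eq. 2 for some $\theta$.

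Since $P^{\mathcal M}(Y_1\in\{y_+,y_-\})=\frac1{8N}$, we may write $P^{\mathcal M}(Y_1=y_\pm)=\frac{1\pm\theta'}{16N}$. When $Y_1=y_\pm$ and $Z_1$ has item $j_\pm$, Step 3 and (F3) show that $X=1$ requires $Z_0$ to have sign $1$. Eqs. 6 and 10 give
$$\frac1{16N}\cdot\frac{9/8}{2}=P'(X=1,Y_1=y_\pm\mid j_\pm)\le\frac{1\pm\theta'}{16N}\cdot\frac{1+b_{j_\pm}}2 .$$
By Eq. 2, these inequalities say $1+\theta'\ge1+\theta$ and $1-\theta'\ge1-\theta$. Hence $\theta'=\theta$. ∎

### A.4 Proof of Theorem 1

**(a)** Let $L$ consist of the points $(t,b_{j_+},b_{j_-})$ given by Eq. 2 with $\theta=\kappa/20$ and $(t,\kappa)\in K$. A presentation of $K$ extends to one of $L$ by adding the equations $(1+b_{j_\pm})(20\pm\kappa)=45/2$.

Take $y=y_+$. For each $\kappa\in K_t$, Lems. 1 and 2 give a model with distribution $P_t$ and, by Eq. 4, with $Q=(20+\kappa)/(320N)$. By Lems. 1 and 3, every model with distribution $P_t$ has such a value of $Q$.

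**(b)** Take $L=\{(t,\frac18,\frac18,\frac{1+\kappa}8):(t,\kappa)\in K\}$, so that $\theta=0$. Let $j_3\in B_l$ index the third output. The laws of $Y_x$ and $Z_x$ are now the same in all reference models. Every interventional distribution is a marginal of $P_t$, or of the product of these two laws for some $x$. The reference models at $t$ therefore share one positive data vector, affine in $t$.

Let $A$ consist of the values of $Z_0$ with sign $1$, and let $B$ consist of the values of $Z_1$ with item $j_3$. Lem. 3 applies to every model that matches the data. Its Step 2 gives
$$P(Z_0\in A,Z_1\in B)=\frac{1+b_{j_3}}{2(N+1)|B_l|}=\frac{9+\kappa}{16(N+1)|B_l|}$$
for some $\kappa\in K_t$. The reference models attain every such value.

**Common domains.** If $Y_0$ and $Y_1$ have different numbers of values, split one control value of the smaller set into equally likely copies, using independent noise. Then identify the two sets, matching $y_+$ with an unsplit value. Equalize the domains of $Z_0$ and $Z_1$ in the same way. Splitting and merging copies convert models for either version of the data into models for the other, and they preserve the queries. Splitting also preserves positivity and affinity.

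For a rational presentation, all coefficients of $P_t$ are rational, and the domains have size polynomial in that of the block system. This gives the polynomial-time claim. ∎

### A.5 Proof of Theorem 2

**(a)** For each component $C$ of $\mathcal H$, let $\mu_C$ be the joint law of the response functions of its variables, that is, of their maps from parent values to own values. Each $C$ has a single exogenous variable, so every tuple $(\mu_C)_C$ occurs. The query is a polynomial in this tuple.

Each distribution in $\mathbb Z$ factors as $P(\mathbf v\mid do(\mathbf z))=\prod_Cq_{C,\mathbf z}(\mathbf v)$. Here $q_{C,\mathbf z}(\mathbf v)$ is the $\mu_C$-probability that every non-intervened variable of $C$ responds to its parent values as specified by $\mathbf v$ and $\mathbf z$. It is linear in $\mu_C$. Conversely, for positive data and a topological order, the formula of Tian & Pearl (2002) gives
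$$q_{C,\mathbf z}(\mathbf v)=\prod_{V_i\in C\setminus\mathbf Z}P(v_i\mid v_1,\dots,v_{i-1},do(\mathbf z)).$$

Hence, for positive compatible $P$, the tuples that fit $P$ form a polytope $\{\mu\ge0:T\mu=\psi(P)\}$, with normalization included among the equations. The matrix $T$ is fixed, and $\psi$ is Lipschitz where all entries of $P$ are at least $\eta$. The image of this connected set under $Q$ is an interval.

By Hoffman's bound (1952), nonempty polyhedra with a fixed constraint matrix are Lipschitz in their right-hand sides, in Hausdorff distance. Since $Q$ is Lipschitz on the product of simplices, the claim follows.

**(b)** A connected graph that is not a clique contains an induced path $Y\leftrightarrow X\leftrightarrow Z$. Add $X\to Y$ and $X\to Z$. Extend $P_t$ by making all other variables independent fair coins. Every $\mathcal G_0$-model for $P_t$ extends to a model for these data.

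Conversely, given a model for these data, let $U_2$ collect the exogenous parents of $Z$, and let $U_1$ collect all other exogenous variables. No clique contains both $Y$ and $Z$, so this gives a $\mathcal G_0$-model for $P_t$. The identified sets therefore coincide. ∎

### A.6 Proofs of Corollaries 1, 2 and 3

Two of the proofs use the set
$$K^{\rm jump}=\big([0,\tfrac12]\times\{0\}\big)\cup\big([\tfrac12,1]\times\{1\}\big).$$

*Proof of Corol. 1.* Let $P_t$ be a family from Thm. 1(a) with every $K_t$ nonempty. Write $\mathcal D_Y,\mathcal D_Z$ for the domains and $J=|\mathcal D_Y||\mathcal D_Z|$. Every distribution $R$ near the uniform one is induced by a model $\mathcal M_R$ in which $Y_0,Y_1,Z_0,Z_1$ are independent and uniform. Indeed, take the treatment probability
$$J\,R(1,Y_1,Z_1)-J\,R(0,Y_0,Z_0)+R(X=0),$$
which is close to $\frac12$.

Mix a reference model $\mathcal M$ at $t$ with $\mathcal M_R$ as follows. Independently, draw each of $U_1$ and $U_2$ from $\mathcal M_R$ with probability $\varepsilon$, and from $\mathcal M$ otherwise. If both come from the same model, use its treatment rule. If not, set $X=0$. The observational distribution is
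$$P_{t,R}=(1-\varepsilon)^2P_t+\varepsilon(1-\varepsilon)W+\varepsilon^2R,$$
where $W$ depends only on the fixed laws of $Y_0$ and $Z_0$. As $R$ varies, $P_{t,R}$ fills an open subset of the simplex.

The query in the mixed model is $(1-\varepsilon)Q(\mathcal M)+\varepsilon/|\mathcal D_Y|$. So $I(P_{t,R})$ comes within $\varepsilon$ of every point of $I(P_t)$. Conversely, by the compactness in Fact 1, for fixed $t$ and small enough $\varepsilon$, the set $I(P_{t,R})$ lies in any prescribed neighborhood of $I(P_t)$, uniformly in $R$. The same holds uniformly in $t$ for neighborhoods of $\bigcup_tI(P_t)$.

For the first claim, take $d=0$ and let $K$ consist of $r$ points. For small $\varepsilon$, the set $I(P_{t,R})$ lies in the union of $r$ disjoint open intervals and meets each of them.

For the second claim, take $K^{\rm jump}$ and fix $R$. Along $t\mapsto P_{t,R}$, each sharp bound stays in the union of two disjoint open intervals. It lies in the first at $t=0$ and in the second at $t=1$, so it is discontinuous. ∎

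*Proof of Corol. 2.* By Fact 1, non-identifiability is witnessed by two models with polynomially many exogenous values. Treating their conditional probability tables as unknowns gives an existential sentence of polynomial size. So the problem is in $\forall\mathbb R$.

It is $\exists\mathbb R$-hard to decide whether equations of the forms $u=1$, $u+v=w$ and $uv=1$ have a solution with all variables in $[\frac12,2]$ (Abrahamsen et al., 2018). Write such an instance as $f_1=\dots=f_r=0$, and consider
$$\kappa^2=\kappa,\qquad(2-u)(u-\tfrac12)=s_u^2\ \text{ for each variable }u,\qquad v_h=f_h,\quad\kappa v_h=0\ \text{ for each }h.$$
With bound $4$, this is a presentation of $\{0,1\}$ if the instance is solvable, and of $\{0\}$ otherwise. Thm. 1(a) with $d=0$ produces, in polynomial time, a positive compatible table at which $Q$ is neural identifiable exactly when the instance is unsolvable.

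Finally, translate a given algebraic number by an integer to obtain $\vartheta\in[0,1]$. Its minimal polynomial and a rational isolating interval give a rational presentation of $\{\vartheta\}$. The resulting identified value is $(20+\vartheta)/(320N)$. ∎

*Proof of Corol. 3.* Apply Thm. 1(a) to $K^{\rm jump}$, and let $\mathcal P=\{P_t:t\ne\frac12\}$. The entries are bounded below by compactness of $[0,1]$. The identified values at $t=\frac12\pm\varepsilon$ differ by $2c$, where $c=1/(640N)$. No estimate is within distance less than $c$ of both. So the two error probabilities sum to at least one minus the total variation distance between the two sample laws. For fixed $n$, this distance tends to $0$ with $\varepsilon$. ∎

### A.7 Proof of Theorem 3

**(a)** We have $\mathbb E\|\widehat P-P\|^2\le\ell/n$. By Markov's inequality, $\|\widehat P-P\|\le\delta_n$ with probability at least $1-\alpha$. On this event, every NCM that fits $P$ satisfies the constraint defining $C_n$. Also, every NCM satisfying that constraint has data within $2\delta_n$ of $P$.

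**(b)** Let $\delta=\alpha\sqrt{2p_{\min}/n}$, and let $\mathcal M$ attain $e_P(\delta)$. Bounding Kullback–Leibler divergence by $\chi^2$-divergence, the sample law under $\mathcal M$ has divergence at most $n\delta^2/p_{\min}=2\alpha^2$ from the sample law under $P$. By Pinsker's inequality, their total variation distance is at most $\alpha$. Hence $Q(\mathcal M)\in C'_n$ with probability at least $1-2\alpha$ under $P$.

**(c)** By Fact 1 and the Tarski–Seidenberg theorem, $e_P$ is semialgebraic. By compactness, it tends to $0$ with $\delta$. A semialgebraic function of one variable has a convergent Puiseux expansion to the right of $0$ (Bochnak et al., 1998). If the expansion is nonzero, its leading term gives the claim.

**(d)** Apply Thm. 1(a) to $K=\{(\kappa^r,\kappa):\kappa\in[0,1]\}$. Then $I(P_t)=\{(20+t^{1/r})/(320N)\}$, while $\|P_t-P_0\|=O(t)$. So $e_{P_0}(\delta)\ge c\,\delta^{1/r}$ for some $c>0$ and all small $\delta$. ∎

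## B Connection to Related Works

**Universality.** Theorems of this type go back to Mnëv (1988), and Datta (2003) proved one for Nash equilibria. The reduction of polynomial equations to sums and inversions in Lem. 1 follows Abrahamsen et al. (2018). The new ingredient is the exact realization of these equations by a fixed causal diagram with positive data (Lems. 2 and 3).

**The diagram $\mathcal G_0$.** This structure appears in Evans (2016). Lauand et al. (2023) study its nonconvex set of distributions under the name of the Evans scenario. Eq. 8 is an elementary relative of the Finner inequality, which Renou et al. (2019) applied to networks.

**Linear bounds.** The reduction to polytopes in Thm. 2(a) is known (Balke & Pearl, 1997; Shridharan & Iyengar, 2023), and we claim no novelty for it. Bellot (2026) determines when one linear program suffices, for at most two hidden causes per component. Thm. 1 shows that, within this same class of diagrams, the failure of linearity can already be as severe as Fact 1 allows.

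**Estimation.** Relaxed constraints are standard in set estimation (Chernozhukov et al., 2007), and they are used for causal bounds by Duarte et al. (2024) and Tan et al. (2024). Thm. 3(b) uses the modulus-of-continuity argument of Donoho & Liu (1991). Failures of uniform consistency are known with continuous covariates (Robins & Ritov, 1997). Corol. 3 needs only fixed finite domains, with probabilities bounded away from zero.

Zhu et al. (2026) extrapolate penalized neural bounds linearly in the penalty weight $\lambda$, assuming a smooth solution path. The example in Thm. 3(d) shows that such an assumption is needed. For a quadratic fitting loss, comparison with a model at $t=\lambda$ shows that a global optimizer has bias at least $c\lambda^{1/r}-O(\lambda)$.

## C Frequently Asked Questions

**Q1. Do these results contradict the soundness and completeness of NeuralID?**

**Answer.** No. That guarantee assumes exact distributions and exact optimization. Our results concern what happens without these assumptions.

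**Q2. Do they affect queries identified by symbolic algorithms?**

**Answer.** No. Algorithms such as that of Correa et al. (2021) return one rational formula valid at all positive compatible distributions, and its plug-in estimate converges at rate $n^{-1/2}$. Neural identifiability is a property of the particular distribution at hand. It includes further cases, and Corols. 2 and 3 concern those.

**Q3. What are the limits of the theorems?**

**Answer.** The outcome domains in Thm. 1 grow with $K$, which is unavoidable because fixed domains give identified sets with a bounded number of components. The copy of $K$ is shrunk by a factor polynomial in the size of its presentation. Thm. 2 classifies patterns of confounding, and it does not assert that every diagram with overlapping confounders is universal. Thm. 3 assumes exact optimization. Finally, Corol. 1 gives disconnectedness on a set of positive measure, but we make no claim about how often it arises in applications.
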